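\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf A Short Proof of the Feedback Formula for a Linear Quadratic Stochastic Stackelberg Game with Time Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper revisits the linear quadratic stochastic Stackelberg game with state and control delays studied by Meng and Shi. Assuming three structural conditions on the coefficients and the solvability of a pair of matrix equations, they expressed the open-loop Stackelberg strategy, when one exists, in feedback form. We give a simpler proof under the same hypotheses. It uses no maximum principle, no anticipated backward equation and no decoupling of a forward-backward system. It also shows more: under these hypotheses the leader's control is zero, and the follower's control is a feedback of the current state which cancels the delayed terms.

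\vspace{2mm}
\noindent{\bf Keywords:}\quad Stackelberg differential game, time delay, linear quadratic control, Volterra factorization

\section{Introduction}

In a Stackelberg game one player, the leader, commits to a control, and the other, the follower, replies optimally. The concept goes back to von Stackelberg \cite{S34}. For linear quadratic games driven by Brownian motion, Yong \cite{Y02} introduced what is now the usual method. The follower's reply is described by a backward equation, so the leader controls a forward-backward system. The leader's optimality conditions are then stacked into a system of doubled dimension, which is decoupled by a Riccati equation.

With time delay, the adjoint equations become the anticipated backward stochastic differential equations (ABSDEs) of Peng and Yang \cite{PY09}; see Chen and Wu \cite{CW10}. Zhang and Xu \cite{ZX17} treated control problems with input delay by means of conditional expectations of the state. Xu et al.\ \cite{XSZ18} solved a stochastic game with delay in the leader's control. Meng and Shi \cite{MS20} allowed delays in the state and in both controls, in the drift and in the diffusion. Their main result, \cite[Theorem 4.3]{MS20}, is a feedback formula for the open-loop strategy, valid when conditions (A1)--(A3) below hold and two matrix equations are solvable. Their derivation passes through four ABSDEs, a maximum principle for each player, and the decoupling of a stacked forward-backward system. Li and Shi \cite{LS25} later followed a similar route for games with memory of the whole past. We know of no other proof of the theorem of \cite{MS20}.

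In \cite{MS20}, condition (A3) is brought in only after the stacked system has been built. Here it is used at the start, with the following consequences.
\begin{itemize}
\item The proof is elementary. Under (A1)--(A3), one completion of squares shows that the leader minimizes a constant plus a \emph{homogeneous} quadratic form. The matrix equations serve only to show that this form has no kernel. The tools are It\^o's formula, Gronwall's inequality and a Neumann series.
\item The conclusion is sharper. Under the hypotheses of \cite[Theorem 4.3]{MS20}, the leader's control vanishes, and so do two of the three terms in the feedback formulas (Theorems \ref{explicit} and \ref{main}).
\item Nothing is added to the hypotheses. The dimensions are arbitrary and the weights may be indefinite. Uniqueness for the matrix equations is not needed.
\end{itemize}

Three ideas are borrowed. Treating a linear quadratic game through quadratic forms on a Hilbert space follows Mou and Yong \cite{MY06}; see also Feng et al.\ \cite{FHH24}. That a Riccati equation yields a factorization into Volterra operators is classical; see Schumitzky \cite{Sch68}, Kailath \cite{K69}, and Gohberg and Krein \cite{GK70}. The quadratic expressions in conditional expectations used in Lemma \ref{factor} are of the kind found in \cite{ZX17}, and correspond to the decoupling relation of \cite{XSZ18,MS20}. No result of these papers is used in the proofs.

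Section 2 recalls the game and the assumptions. Sections 3 and 4 treat the follower and the leader, and the theorem of Meng and Shi is proved at the end of Section 4. Section 5, which is not needed for that proof, gives two applications, and Section 6 concludes.

\section{Problem statement}

Let $W$ be a one-dimensional Brownian motion with completed natural filtration $\{\cF_t\}$, and let $T,\delta>0$. For a function or process $h$ we write $h_\delta(t)\triangleq h(t-\delta)$. The argument $t$ is usually omitted, identities between processes hold a.e.\ and a.s., and $c$ denotes a generic constant. Matrices carry the operator norm.

The state $X\in\mathbf R^n$ satisfies
\begin{equation}\label{state}
\left\{\begin{aligned}
&dX=(AX+f)dt+(CX+v)dW,\quad t\in[0,T],\\
&f\triangleq\bar AX_\delta+\bar B_1u_{1\delta}+\bar B_2u_{2\delta},\qquad
v\triangleq\bar CX_\delta+\bar D_1u_{1\delta}+\bar D_2u_{2\delta},\\
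&X=\varphi,\quad u_1=\eta_1,\quad u_2=\eta_2\quad\text{on }[-\delta,0],
\end{aligned}\right.
\end{equation}
and the costs of the follower ($i=1$) and the leader ($i=2$) are
\begin{equation}\label{cost}
\begin{aligned}
J_i(u_1,u_2)=\E\Big\{\int_0^T\big[&\langle Q_iX,X\rangle+\langle\bar Q_iX_\delta,X_\delta\rangle
+\langle R_iu_i,u_i\rangle+\langle\bar R_iu_{i\delta},u_{i\delta}\rangle\big]dt\\
&+\langle G_iX(T),X(T)\rangle\Big\}.
\end{aligned}
\end{equation}
All data are deterministic. The coefficients and weights are bounded and measurable, the weights are symmetric, $\varphi$ is continuous and $\eta_i$ is square integrable. Throughout, $\bar Q_i=\bar R_i=0$ on $[T,T+\delta]$, and we put
\[
\tilde Q_i\triangleq Q_i+\bar Q_i(\cdot+\delta),\qquad \tilde R_i\triangleq R_i+\bar R_i(\cdot+\delta).
\]

The control $u_i$ ranges over $\mathcal U_i\triangleq L^2_{\cF}([0,T];\mathbf R^{k_i})$. A pair $(\bar u_1,\bar u_2)$ is an \emph{open-loop Stackelberg strategy} if there is a map $\alpha:\mathcal U_2\to\mathcal U_1$ such that $\alpha(u_2)$ minimizes $J_1(\cdot,u_2)$ for every $u_2$, the control $\bar u_2$ minimizes $u_2\mapsto J_2(\alpha(u_2),u_2)$, and $\bar u_1=\alpha(\bar u_2)$. Its state is denoted by $\bar X$.

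We now recall the assumptions of \cite{MS20}. Let the symmetric matrix functions $P_1,P_2$ solve the pseudo-Riccati equations \cite[(3.5), (4.4)]{MS20}:
\begin{equation}\label{P}
\left\{\begin{aligned}
&\dot P_i+P_iA+A^\top P_i+C^\top P_iC+\tilde Q_i+Z_i(\cdot+\delta)=0\quad\text{on }[0,T],\\
&P_i(T)=G_i,\qquad P_i=0\quad\text{on }(T,T+\delta],\\
&\Omega_1\triangleq\tilde R_1+(\bar D_1^\top P_1\bar D_1)(\cdot+\delta)>0,\quad
\Omega_2\triangleq\tilde R_2+(\hat D^\top P_2\hat D)(\cdot+\delta)>0\quad\text{on }[0,T],
\end{aligned}\right.
\end{equation}
where
\begin{gather*}
Z_1\triangleq\bar C^\top P_1(I-\bar D_1\Omega_{1\delta}^{-1}\bar D_1^\top P_1)\bar C,\qquad
Z_2\triangleq\hat C_2^\top P_2(I-\hat D\Omega_{2\delta}^{-1}\hat D^\top P_2)\hat C_2,\\
\begin{bmatrix}\hat F&\hat H\\ \hat K&\hat M\end{bmatrix}\triangleq-I_{[\delta,T]}
\begin{bmatrix}\bar B_1\\ \bar D_1\end{bmatrix}\Omega_{1\delta}^{-1}\big[\bar B_1^\top,\bar D_1^\top\big],\qquad
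\begin{bmatrix}\hat A_2&\hat B\\ \hat C_2&\hat D\end{bmatrix}\triangleq
\begin{bmatrix}\bar A&\bar B_2\\ \bar C&\bar D_2\end{bmatrix}
+\begin{bmatrix}\hat H\\ \hat M\end{bmatrix}P_1\big[\bar C,\bar D_2\big].
\end{gather*}
The structural conditions, imposed for all $t\in[0,T]$, are
\begin{align*}
\textbf{(A1)}\quad&C^\top P_1\bar D_1+P_1\bar B_1=0,\qquad C^\top P_1\bar C+P_1\bar A=0;\\
\textbf{(A2)}\quad&C^\top P_2\bar D_j+P_2\bar B_j=0\ \ (j=1,2),\qquad C^\top P_2\bar C+P_2\bar A=0;\\
\textbf{(A3)}\quad&\bar D_1\Omega_{1\delta}^{-1}\bar D_1^\top P_1=I,\qquad
\bar A=\bar B_1\Omega_{1\delta}^{-1}\bar D_1^\top P_1\bar C.
\end{align*}
They are understood to include \eqref{P}. We use (A3) only on $[\delta,T]$. We also take $\delta<T$. Otherwise the controls do not affect the state, both optimal controls are zero, and the feedback formulas below read $0=0$.

By (A3), on $[\delta,T]$ the matrix $P_1$ is invertible and
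\begin{equation}\label{S}
S\triangleq P_1^{-1}=\bar D_1\Omega_{1\delta}^{-1}\bar D_1^\top>0,\qquad
\hat A_2=\hat C_2=0,\qquad\hat D=0,\qquad Z_1=Z_2=0.
\end{equation}
Thus the term $Z_i(\cdot+\delta)$ drops out of \eqref{P}, and $\Omega_2=\tilde R_2$, the matrix called $\Omega_3$ in \cite{MS20}. Put
\[
N\triangleq P_1\bar B_2+C^\top P_1\bar D_2,\qquad \Gamma\triangleq-SC^\top P_1,\qquad H\triangleq SP_2S.
\]
On $[\delta,T]$ these are bounded, and $S$ and $H$ are continuous. There (A1) gives $\bar B_1=\Gamma\bar D_1$, whence
\begin{equation}\label{hats}
\hat M=-S,\qquad\hat H=\hat K^\top=-\Gamma S,\qquad\hat F=-\Gamma S\Gamma^\top,\qquad\hat B=SN.
\end{equation}

We use two standard facts about linear equations with bounded coefficients and square integrable data. A forward equation, with or without delay, has a unique adapted solution, and $\E\sup_{s\le t}|X(s)|^2$ is at most a constant times the squared norms of the data up to time $t$ \cite{M84}. An ordinary backward equation has a unique square integrable adapted solution \cite{PP90}.

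\section{Optimization problem of the follower}

Let $\HH$ be the Hilbert space of square integrable processes on $[\delta,T]$ that are progressively measurable for $\{\cF_{t-\delta}\}$, with values in the Euclidean space required by the context. Its inner product is $(y,y')\triangleq\E\int_\delta^T\langle y,y'\rangle dt$ and its norm is $\|\cdot\|$. Bounded matrix functions act on $\HH$ by multiplication. The restrictions to $[\delta,T]$ of $v$, of $u_{1\delta}$ and of
\[
w\triangleq u_{2\delta},\qquad g\triangleq\bar CX_\delta+\bar D_2w
\]
belong to $\HH$. We first rewrite both costs.

\begin{mylem}\label{costs}
Let \textbf{(A1)--(A3)} hold. There are constants $c_1,c_2$, independent of the controls, such that
\begin{align}
J_1&=c_1+(P_1v,v)+\E\int_0^T\langle\tilde R_1u_1,u_1\rangle dt+2\E\int_\delta^T\langle X,Nw\rangle dt,\label{J1}\\
J_2&=c_2+(P_2v,v)+\E\int_0^T\langle\Omega_2u_2,u_2\rangle dt.\label{J2}
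\end{align}
\end{mylem}

\begin{proof}
Conditions (A1) and (A2) give
\begin{equation}\label{cross}
P_1f+C^\top P_1v=Nw,\qquad P_2f+C^\top P_2v=0.
\end{equation}
By It\^o's formula and \eqref{P}, the drift of $\langle P_iX,X\rangle$ is
\[
-\langle\tilde Q_iX,X\rangle+\langle P_iv,v\rangle+2\langle X,P_if+C^\top P_iv\rangle.
\]
Use this to express the terminal cost in \eqref{cost}, and shift the two delayed running costs by $\delta$. The terms in $\tilde Q_i$ cancel. Since $X,f,v$ do not depend on the controls on $[0,\delta)$, their contribution from that interval goes into $c_i$.
\end{proof}

By \eqref{cross}, the state equation on $[\delta,T]$ is
\begin{equation}\label{reduced}
dX=(AX+\Gamma v+SNw)dt+(CX+v)dW.
\end{equation}
For $y\in\HH$, let $x^y$ solve
\begin{equation}\label{x}
dx=(Ax+\Gamma y)dt+(Cx+y)dW,\qquad x(\delta)=0,
\end{equation}
and define $(\cX y)(t)\triangleq\E^{\cF_{t-\delta}}[x^y(t)]$. Then
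\begin{equation}\label{volterra}
\E|(\cX y)(t)|^2\le c\int_\delta^t\E|y(s)|^2ds.
\end{equation}
So $\cX$ is a bounded operator on $\HH$, with adjoint $\cX^*$. To each $u_2$ we attach the process
\[
z\triangleq\cX^*Nw\in\HH.
\]

\begin{mythm}\label{follower}
Let \textbf{(A1)--(A3)} hold and let $u_2\in\mathcal U_2$. A control $u_1\in\mathcal U_1$ minimizes $J_1(\cdot,u_2)$ if and only if
\begin{equation}\label{reply}
u_{1\delta}=-\Omega_{1\delta}^{-1}\bar D_1^\top(P_1g+z)\ \text{ on }[\delta,T],\qquad u_1=0\ \text{ on }(T-\delta,T].
\end{equation}
In that case $v=-Sz$ on $[\delta,T]$.
\end{mythm}

\begin{proof}
On $[\delta,T]$ put $\Sigma\triangleq\bar D_1\Omega_{1\delta}^{-1/2}$, which is bounded because $\Sigma\Sigma^\top=S$. Let $r\triangleq\Omega_{1\delta}^{1/2}u_{1\delta}$ and $b\triangleq r+\Sigma^\top P_1g$. Then $v=g+\Sigma r=\Sigma b$, and
\[
\langle P_1v,v\rangle+\langle\tilde R_{1\delta}u_{1\delta},u_{1\delta}\rangle
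=|r|^2+2\langle P_1g,\Sigma r\rangle+\langle P_1g,g\rangle=|b|^2.
\]
By \eqref{reduced}, $X-x^v$ does not depend on $u_1$. Also
$\E\int_\delta^T\langle x^v,Nw\rangle dt=(\cX v,Nw)=(b,\Sigma^\top z)$.
Since $\tilde R_1=\Omega_1$ on $(T-\delta,T]$, formula \eqref{J1} becomes
\[
J_1=c(u_2)+\|b+\Sigma^\top z\|^2+\E\int_{T-\delta}^T\langle\Omega_1u_1,u_1\rangle dt,
\]
with $c(u_2)$ independent of $u_1$.

Equation \eqref{reduced} with $v=g+\Sigma r$ defines $b$ as a continuous function of $r\in\HH$, and the feedback $r=-\Sigma^\top(P_1g+z)$ gives $b=-\Sigma^\top z$. The admissible $r$ form the dense subspace $\Omega_{1\delta}^{1/2}\HH$. Hence $\inf J_1=c(u_2)$, and $u_1$ is optimal exactly when the last two terms vanish. This is \eqref{reply}, and then $v=\Sigma b=-Sz$.
\end{proof}

\section{Optimization problem of the leader}

After the follower's reply, $v$ is linear in $w$ on $[\delta,T]$ and does not depend on the initial data. The leader's cost therefore has no linear term.

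\begin{mythm}\label{leader}
Let \textbf{(A1)--(A3)} hold. If $u_1$ minimizes $J_1(\cdot,u_2)$, then
\begin{equation}\label{form}
J_2(u_1,u_2)=c_2+(\Omega_{2\delta}w,w)+(Hz,z)+\E\int_{T-\delta}^T\langle\Omega_2u_2,u_2\rangle dt.
\end{equation}
If $(u_1,u_2)$ is an open-loop Stackelberg strategy, then $u_2=0$ on $(T-\delta,T]$ and
\begin{equation}\label{stationary}
w=-\Omega_{2\delta}^{-1}N^\top\cX Hz\quad\text{on }[\delta,T].
\end{equation}
\end{mythm}

\begin{proof}
Insert $v=-Sz$ into \eqref{J2} to get \eqref{form}. At a minimum the last term is zero, and so is the gradient $2(\Omega_{2\delta}w+N^\top\cX Hz)$ with respect to $w\in\HH$.
\end{proof}

We shall deduce $w=0$ from the matrix equations of \cite{MS20}, which we need only on $[\delta,T]$. Since $\hat D=0$ there, their coefficients are $\cA_1\triangleq\diag(A,A)$, $\bar\cA_1\triangleq\diag(C,C)$ and
\begin{gather*}
\cA_2\triangleq\begin{bmatrix}0&\hat F^\top P_2+\hat K^\top P_2C\\0&0\end{bmatrix},\quad
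\bar\cA_2\triangleq\begin{bmatrix}0&\hat H^\top P_2+\hat M^\top P_2C\\0&0\end{bmatrix},\quad
\cD\triangleq\begin{bmatrix}0\\ \hat B\end{bmatrix},\quad
\cG_2\triangleq\begin{bmatrix}-N\\0\end{bmatrix},\\
\cB\triangleq\begin{bmatrix}\hat K^\top P_2\hat K&\hat F^\top\\ \hat F&0\end{bmatrix},\quad
\cC\triangleq\begin{bmatrix}\hat K^\top P_2\hat M&\hat K^\top\\ \hat H&0\end{bmatrix},\quad
\bar\cC\triangleq\begin{bmatrix}\hat M^\top P_2\hat M&\hat M^\top\\ \hat M&0\end{bmatrix}.
\end{gather*}
The unknowns $L(t)$ and $\Pi(t,\theta)$, for $t\le\theta\le(t+\delta)\wedge T$, are symmetric $2n\times2n$ matrices, and $I-L\bar\cC$ is required to be invertible for every $t$. With the abbreviations
\[
\Lambda(t)\triangleq L(t)-\int_t^{(t+\delta)\wedge T}\Pi(t,\theta)d\theta,\qquad
\Upsilon\triangleq(I-L\bar\cC)^{-1}L,\qquad Y\triangleq\bar\cA_1+\bar\cA_2+\cC^\top\Lambda,
\]
the equations are
\begin{align}
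&\dot L+L\cA_1+\cA_1^\top L+\bar\cA_1^\top L\bar\cA_1=\Pi(t,t+\delta)I_{[0,T-\delta]}(t),\qquad L(T)=0,\label{L}\\
&\partial_t\Pi(t,\theta)+\Pi(t,\theta)\cA_1(t)+\cA_1(t)^\top\Pi(t,\theta)=0,\label{Pi}\\
&\Pi(t,t)=(\cG_2-\Lambda\cD)\Omega_{2\delta}^{-1}(\cG_2-\Lambda\cD)^\top-Y^\top\Upsilon Y-\Lambda\cB\Lambda
-\Lambda\cA_2-\cA_2^\top\Lambda+\bar\cA_1^\top L\bar\cA_1.\label{diag}
\end{align}
These are (4.10)--(4.11) of \cite{MS20}. Indeed, expanding the right side of \eqref{diag} in $\bar\Pi\triangleq L-\Lambda$ gives the expression $\bar\Pi\Xi_1+\Xi_1^\top\bar\Pi+\bar\Pi\Xi_2\bar\Pi+\Xi_3$ written there. Solutions are understood in the usual sense: bounded, measurable, and absolutely continuous in $t$. Like $P_i$, they are extended by zero for $t>T$.

Only one block of a solution can be nonzero.

\begin{mylem}\label{block}
Let \textbf{(A1)--(A3)} hold and let $(L,\Pi)$ solve \eqref{L}--\eqref{diag}. Then on $[\delta,T]$ we have $\cA_2=\bar\cA_2=0$ and
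\[
L=\diag(\ell,0),\qquad\Pi=\diag(\pi,0),\qquad\Lambda=\diag(\lambda,0),
\]
with $n\times n$ blocks. The matrix $I-\ell H$ has a bounded inverse, $\Theta\triangleq N\Omega_{2\delta}^{-1}N^\top$ is bounded, and
\begin{equation}\label{small}
\pi(t,t)=\Theta-M^\top\tilde HM,\quad\text{where }\ M\triangleq\Gamma^\top\lambda+\ell C,\quad
\tilde H\triangleq H(I-\ell H)^{-1}=\tilde H^\top.
\end{equation}
\end{mylem}

\begin{proof}
The upper right blocks of $\cA_2$ and $\bar\cA_2$ have the right factor $\bar B_1^\top P_2+\bar D_1^\top P_2C$, which is zero by (A2). By \eqref{hats}, $\cB$ and $\cC$ are bounded and $\bar\cC$ is continuous. In particular $(I-L\bar\cC)^{-1}$ is bounded.

Let $e\triangleq[0,I]^\top$, so that $\cA_1e=eA$, $\bar\cA_1e=eC$ and $\cG_2^\top e=0$. Put $m\triangleq|Le|+|\Lambda e|$. Multiplied on the right by $e$, \eqref{Pi} and \eqref{L} become linear equations for $\Pi e$ and $Le$. They give
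\[
|\Pi(t,\theta)e|\le c|\Pi(\theta,\theta)e|,\qquad m(t)\le c\int_t^T|\Pi(\theta,\theta)e|d\theta.
\]
When \eqref{diag} is multiplied by $e$, every term contains a factor $Le$ or $\Lambda e$. Hence\footnote{This is immediate if $\Omega_2^{-1}$ is bounded. In general, \eqref{diag} shows that $(\cG_2-\Lambda\cD)\Omega_{2\delta}^{-1/2}=-([P_1,0]^\top+\Lambda e)\hat B\Omega_{2\delta}^{-1/2}$ is bounded, because all its other terms are. Choose $\varepsilon>0$ with $P_1\ge2\varepsilon I$. Where $|\Lambda e|\le\varepsilon$, it follows that $\hat B\Omega_{2\delta}^{-1/2}$ is bounded, which is all the estimate needs. Elsewhere the estimate holds because $\Pi$ is bounded.}
$|\Pi(t,t)e|\le c\,m(t)$. Gronwall's inequality gives $m=0$, and then $\Pi e=0$. By symmetry, $L$, $\Pi$ and $\Lambda$ have the stated form.

Now $I-L\bar\cC$ is block upper triangular with diagonal blocks $I-\ell H$ and $I$. So $(I-\ell H)^{-1}$ is bounded, and $\Upsilon=\diag(U,0)$ with $U\triangleq(I-\ell H)^{-1}\ell$. By \eqref{hats}, the upper left blocks of $\cB$ and $\cC$ are $\Gamma H\Gamma^\top$ and $\Gamma H$. With $a\triangleq\Gamma^\top\lambda$, the upper left block of \eqref{diag} is therefore
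\[
\pi(t,t)=\Theta-(C+Ha)^\top U(C+Ha)-a^\top Ha+C^\top\ell C.
\]
This is \eqref{small}, since $U-\ell=\ell\tilde H\ell$, $HU=\tilde H\ell$ and $H+HUH=\tilde H$. Finally, \eqref{small} shows that $\Theta$ is bounded.
\end{proof}

The remaining block factors the operator that arises from \eqref{stationary}.

\begin{mylem}\label{factor}
Under the hypotheses of Lemma \ref{block}, let $\cV\triangleq M\cX$. Then
\begin{equation}\label{product}
I+\cX^*\Theta\cX H=(I-\tilde H\cV)^*(I-\cV\tilde H)(I-\ell H),
\end{equation}
and this operator is invertible on $\HH$.
\end{mylem}

\begin{proof}
Let $y\in\HH$, $x\triangleq x^y$ and $\hat x\triangleq\cX y$. In an expected inner product with $y(t)$, we may replace $x(t)$ by $\hat x(t)$. Put
\[
\rho\triangleq\E\int_\delta^TI_{[0,T-\delta]}(t)\langle\pi(t,t+\delta)x(t),x(t)\rangle dt.
\]
Since $x(\delta)=0$ and $\ell(T)=0$, It\^o's formula for $\langle\ell x,x\rangle$ and \eqref{L} give
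\begin{equation}\label{ito}
\rho+2(\ell\hat x,\Gamma y)+2(\ell C\hat x,y)+(\ell y,y)=0.
\end{equation}

Fix $\theta\in[\delta,T]$ and let $s\triangleq\max\{\delta,\theta-\delta\}$. For $t\in[s,\theta]$ the variable $y(t)$ is $\cF_{\theta-\delta}$-measurable. Hence $\mu(t)\triangleq\E^{\cF_{\theta-\delta}}[x(t)]$ satisfies
\[
\dot\mu=A\mu+\Gamma y,\qquad\mu(s)=x(s),\qquad\mu(\theta)=\hat x(\theta).
\]
By \eqref{Pi} and the tower property,
\[
\frac{d}{dt}\E\langle\pi(t,\theta)\mu,\mu\rangle=2\E\langle\pi(t,\theta)\mu,\Gamma y\rangle=2\E\langle\pi(t,\theta)\hat x,\Gamma y\rangle.
\]
Integrate over $t\in[s,\theta]$ and then over $\theta\in[\delta,T]$. As $x(s)=0$ for $\theta\le2\delta$, we get
\begin{equation}\label{ode}
\E\int_\delta^T\langle\pi(t,t)\hat x,\hat x\rangle dt-\rho=2\big((\ell-\lambda)\hat x,\Gamma y\big).
\end{equation}
Adding \eqref{ito} and \eqref{ode} and using \eqref{small}, we find
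\[
(\Theta\cX y,\cX y)=(\tilde H\cV y,\cV y)-2(\cV y,y)-(\ell y,y).
\]
By polarization, $\cX^*\Theta\cX=\cV^*\tilde H\cV-\cV-\cV^*-\ell$. Since $\tilde H(I-\ell H)=H$, both sides of \eqref{product} equal $I-\ell H-\cV H-\cV^*H+\cV^*\tilde H\cV H$.

Each of the operators $\mathcal K=\tilde H\cV$ and $\mathcal K=\cV\tilde H$ satisfies an estimate of the form \eqref{volterra}. Iterating it gives $\|\mathcal K^k\|^2\le(cT)^k/k!$, so $I-\mathcal K$ is inverted by its Neumann series. Thus all three factors in \eqref{product} are invertible.
\end{proof}

We can now identify the strategy.

\begin{mythm}\label{explicit}
Let \textbf{(A1)--(A3)} hold and suppose that \eqref{L}--\eqref{diag} have a solution. If $(\bar u_1,\bar u_2)$ is an open-loop Stackelberg strategy, then
\begin{equation}\label{strategy}
\bar u_1(t)=-\Omega_1^{-1}(t)\,(\bar D_1^\top P_1\bar C)(t+\delta)\,\bar X(t),\qquad\bar u_2(t)=0,\qquad t\in[0,T].
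\end{equation}
Moreover $f=v=0$ on $[\delta,T]$, and $J_2(\bar u_1,\bar u_2)=c_2$.
\end{mythm}

\begin{proof}
Applying $\cX^*N$ to \eqref{stationary} gives $(I+\cX^*\Theta\cX H)z=0$. So $z=0$ by Lemma \ref{factor}, and $\bar u_2=0$ by Theorem \ref{leader}. The rest follows from Theorem \ref{follower}, \eqref{cross} and \eqref{form}.
\end{proof}

It remains to compare \eqref{strategy} with the formula of \cite{MS20}. That formula is written in terms of $\phi\triangleq(\xi^\top,\bar X^\top)^\top$, where
\begin{equation}\label{adjoint}
\left\{\begin{aligned}
d\xi&=\big\{A\xi+\E^{\cF_{t-\delta}}[\hat F^\top p_2+\hat K^\top q_2]\big\}dt
+\big\{C\xi+\E^{\cF_{t-\delta}}[\hat H^\top p_2+\hat M^\top q_2]\big\}dW,\\
dp_2&=-\big(A^\top p_2+C^\top q_2+\tilde Q_2\bar X\big)dt+q_2dW,\qquad t\in[0,T],\\
\xi(0)&=0,\qquad p_2(T)=G_2\bar X(T).
\end{aligned}\right.
\end{equation}
This is \cite[(4.2)]{MS20}. The delayed and anticipated terms displayed there vanish: each either involves a zero initial or terminal segment, or has as coefficient a value of $\hat A_2$ or $\hat C_2$ on $[\delta,T]$, which is zero by \eqref{S}.

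\begin{mythm}[Meng and Shi {\cite[Theorem 4.3]{MS20}}]\label{main}
Let \textbf{(A1)--(A3)} hold, with $\bar Q_i=\bar R_i=0$ on $[T,T+\delta]$, and let $(L,\Pi)$ solve \eqref{L}--\eqref{diag}. Then every open-loop Stackelberg strategy satisfies, for a.e.\ $t\in[\delta,T+\delta]$, a.s.,
\begin{align*}
\bar u_1(t-\delta)&=K_1^{\bar u_1}(t-\delta)\phi(t-\delta)+K_2^{\bar u_1}(t-\delta)\hat\phi(t|t-\delta),\\
\bar u_2(t-\delta)&=K^{\bar u_2}(t-\delta)\hat\phi(t|t-\delta),
\end{align*}
where $\hat\phi(t|t-\delta)\triangleq\E^{\cF_{t-\delta}}[\phi(t)]$ and, with omitted arguments equal to $t$,
\begin{align*}
K^{\bar u_2}(t-\delta)&\triangleq-\Omega_{2\delta}^{-1}(\cD^\top\Lambda-\cG_2^\top),\qquad
K_1^{\bar u_1}(t-\delta)\triangleq-\Omega_{1\delta}^{-1}\big[0,\bar D_1^\top P_1\bar C\big],\\
K_2^{\bar u_1}(t-\delta)&\triangleq-\Omega_{1\delta}^{-1}\Big\{\bar D_1^\top P_1\bar D_2K^{\bar u_2}(t-\delta)
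+\big[\bar B_1^\top,0\big]\Lambda+\big[\bar D_1^\top,0\big]\Upsilon Y\Big\}.
\end{align*}
\end{mythm}

Substituting the definitions of $\Lambda$, $\Upsilon$ and $Y$ gives the gains in the form printed in \cite{MS20}.

\begin{proof}
For $t>T$ all three gains vanish, and so do $\bar u_1(t-\delta)$ and $\bar u_2(t-\delta)$. For $t\le T$, \eqref{strategy} says that $\bar u_1(t-\delta)=K_1^{\bar u_1}(t-\delta)\phi(t-\delta)$ and $\bar u_2=0$. So it suffices to show that both terms containing $\hat\phi$ are zero.

By \eqref{P} and \eqref{cross}, the backward equation in \eqref{adjoint} is solved by
\begin{equation}\label{pq}
p_2=P_2\bar X,\qquad q_2=P_2(C\bar X+v).
\end{equation}
The forcing terms in the equation for $\xi$ vanish on $[0,\delta)$ by definition. On $[\delta,T]$ the expressions under the conditional expectations have the right factor $\bar B_1^\top p_2+\bar D_1^\top q_2$. This equals $\bar D_1^\top P_2v$ by (A2), and is zero by Theorem \ref{explicit}. Hence $\xi=0$ and $\hat\phi(t|t-\delta)=e\,\E^{\cF_{t-\delta}}[\bar X(t)]$, with $e=[0,I]^\top$.

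By Lemma \ref{block}, $\Lambda e=0$ and $\Upsilon Ye=\Upsilon eC=0$. Since also $\cG_2^\top e=0$, we obtain $K^{\bar u_2}e=0$ and $K_2^{\bar u_1}e=0$, as required.
\end{proof}

\begin{Remark}
By the proof of Lemma \ref{costs}, the leader's optimal cost in Theorem \ref{explicit} is
\[
c_2=\langle P_2(0)\varphi(0),\varphi(0)\rangle+\int_0^\delta\big[\langle P_2v,v\rangle
+\langle\bar Q_2\varphi_\delta,\varphi_\delta\rangle+\langle\bar R_2\eta_{2\delta},\eta_{2\delta}\rangle\big]dt,
\]
where $v=\bar C\varphi_\delta+\bar D_1\eta_{1\delta}+\bar D_2\eta_{2\delta}$. This also recovers the cost formula of \cite[Theorem 4.2]{MS20}. In that formula $\xi=0$, and the process $\zeta_2$ is zero because (A3) makes its equation homogeneous. The terms in $p_2$ and $q_2$ add up to $\langle p_2,f\rangle+\langle q_2,v\rangle$, which is $\langle P_2v,v\rangle$ by \eqref{cross} and \eqref{pq}.
\end{Remark}

\section{Applications}

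\subsection{Two cases that need no matrix equation}

Assume (A1)--(A3) and that $\Omega_1^{-1}$ is bounded. Then \eqref{reply} defines a unique admissible reply to every $u_2$. Suppose further that $P_2\ge0$ on $[\delta,T]$, or that $N=0$ on $[\delta,T]$. In either case $(Hz,z)\ge0$, so \eqref{form} is minimized at $u_2=0$ and nowhere else. Hence an open-loop Stackelberg strategy exists, is unique, and is given by \eqref{strategy}.

The two scalar cases listed in \cite[Remark 4.3]{MS20} have $N=0$ and $P_2=0$, respectively. The resource allocation model of \cite[Section 5.2]{MS20} is not covered, since it has $G_1=0$, whereas (A3) at $t=T$ forces $G_1>0$.

\subsection{An indefinite example}

The solvability hypothesis cannot be dropped from Theorem \ref{explicit}. Take scalar data with $\delta=2$, $T=4$ and
\begin{gather*}
A=\bar A=\bar C=\bar D_2=\bar Q_i=\bar R_i=G_2=0,\qquad C=Q_1=-1,\\
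\bar B_1=\bar D_1=G_1=R_2=1,\qquad R_1=I_{(2,4]},\qquad\bar B_2=I_{(3,4]}.
\end{gather*}
Let $P_2(t)=-2(3-t)^+$ and $Q_2=-\dot P_2-P_2$. Then \eqref{P} and (A1)--(A3) hold, with $P_1=\Omega_1=\Omega_2=\Gamma=1$, $H=P_2$ and $N=I_{(3,4]}$.

Here $(\cX y)(t)=\int_2^ty(s)ds$, so $z(s)=\E^{\cF_{s-2}}\int_3^4w\,dt$ for $s\in[2,3]$. By Jensen's inequality,
\[
(Hz,z)=-\int_2^32(3-s)\E|z(s)|^2ds\ge-\E\Big|\int_3^4w\,dt\Big|^2\ge-\|w\|^2,
\]
with equality when $w=\kappa I_{(3,4]}$ for a real number $\kappa$. By \eqref{form}, every control $u_2=\kappa I_{(1,2]}$ is optimal for the leader. In particular, \eqref{L}--\eqref{diag} have no solution for these data.

\section{Concluding remarks}

We have proved the feedback theorem of \cite{MS20} by computing the strategy directly. Conditions (A1) and (A3) lead the follower to cancel the delayed state, and (A2) then leaves the leader with a homogeneous quadratic form. When the matrix equations are solvable, zero is the only possible minimizer of that form.

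Like the original result, Theorem \ref{main} presupposes that a Stackelberg strategy exists. Existence has been proved here only in the situations of Section 5. Theorem \ref{explicit} also shows that a model with solvable matrix equations and a nonzero optimal control for the leader must give up part of (A1)--(A3).

\begin{thebibliography}{99}\small

\bibitem{CW10} L. Chen, Z. Wu, Maximum principle for the stochastic optimal control problem with delay and application. \emph{Automatica}, 46, 1074--1080, 2010.

\bibitem{FHH24} X. Feng, Y. Hu, J. Huang, Linear-quadratic two-person differential game: Nash game versus Stackelberg game, local information versus global information. \emph{ESAIM Control Optim. Calc. Var.}, 30, article 47, 2024.

\bibitem{GK70} I. C. Gohberg, M. G. Krein, \emph{Theory and Applications of Volterra Operators in Hilbert Space}. Amer. Math. Soc., Providence, 1970.

\bibitem{K69} T. Kailath, Fredholm resolvents, Wiener--Hopf equations, and Riccati differential equations. \emph{IEEE Trans. Inform. Theory}, 15, 665--672, 1969.

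\bibitem{LS25} X. Li, J. Shi, A stochastic linear-quadratic leader-follower differential game with elephant memory. arXiv:2502.12437, 2025.

\bibitem{MS20} W. Meng, J. Shi, A linear quadratic stochastic Stackelberg differential game with time delay. arXiv:2012.14145. All references are to the version of December 2020.

\bibitem{M84} S.-E. A. Mohammed, \emph{Stochastic Functional Differential Equations}. Pitman, Boston, 1984.

\bibitem{MY06} L. Mou, J. Yong, Two-person zero-sum linear quadratic stochastic differential games by a Hilbert space method. \emph{J. Ind. Manag. Optim.}, 2, 95--117, 2006.

\bibitem{PP90} E. Pardoux, S. Peng, Adapted solution of a backward stochastic differential equation. \emph{Systems Control Lett.}, 14, 55--61, 1990.

\bibitem{PY09} S. Peng, Z. Yang, Anticipated backward stochastic differential equations. \emph{Ann. Probab.}, 37, 877--902, 2009.

\bibitem{Sch68} A. Schumitzky, On the equivalence between matrix Riccati equations and Fredholm resolvents. \emph{J. Comput. System Sci.}, 2, 76--87, 1968.

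\bibitem{S34} H. von Stackelberg, \emph{Marktform und Gleichgewicht}. Springer, Vienna, 1934.

\bibitem{XSZ18} J. Xu, J. Shi, H. Zhang, A leader-follower stochastic linear quadratic differential game with time delay. \emph{Sci. China Inf. Sci.}, 61, 112202, 2018.

\bibitem{Y02} J. Yong, A leader-follower stochastic linear quadratic differential game. \emph{SIAM J. Control Optim.}, 41, 1015--1041, 2002.

\bibitem{ZX17} H. Zhang, J. Xu, Control for It\^o stochastic systems with input delay. \emph{IEEE Trans. Automat. Control}, 62, 350--365, 2017.

\end{thebibliography}

\end{document}
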